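\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\fX}{\mathfrak X}
\newcommand{\fY}{\mathfrak Y}
\newcommand{\fZ}{\mathfrak Z}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fV}{\mathfrak V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ns}{\mathcal N_{\mathrm s}}
\newcommand{\Nc}{\mathcal N_{\mathrm c}}
\newcommand{\Nun}{\mathcal N_{\mathrm u}}
\newcommand{\Ne}{\mathcal N_{\mathrm e}}
\newcommand{\Ps}{P_{\mathrm s}}
\newcommand{\Pc}{P_{\mathrm c}}
\newcommand{\Pu}{P_{\mathrm u}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}
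\DeclareMathOperator{\re}{Re}

\title{\textbf{Asymptotic and Robust Intrinsic Separation Principles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the information that an output-feedback controller can have about a linear discrete-time system with bounded noise. By Houska's intrinsic separation principle, the shapes of all possible future information sets are determined by the initial shapes, whatever the control law. We determine when they also become independent of the initial shapes. For compact convex noise sets of any dimension, and for a class of star-shaped ones, this happens asymptotically if and only if the system is detectable and all invariant zeros from noise to output lie in the open unit disc. Convergence is then exponential. If the initial information contains a set with interior points, the exact condition on the zeros is that none on the unit circle has a Jordan block of size one. Under the first set of conditions, and if the measurement error set has interior points, the principle extends to small Lipschitz nonlinearities with a first-order error that is uniform in time.
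\end{abstract}

\section{Introduction}

In linear Gaussian control, estimation can be analyzed separately from control because the error covariance has two properties:
\begin{enumerate}
\item[i.] It does not depend on the control law.
\item[ii.] For detectable and stabilizable models, it converges to a limit that does not depend on the prior either.
\end{enumerate}
For linear systems with bounded noise, Houska~\cite{Houska} established a counterpart of the first property. The covariance is replaced by an information ensemble, the collection of all information sets that future measurements can produce. His main result~\cite[Theorem~1]{Houska} states that two tight tubes of such ensembles, generated by arbitrary control laws, satisfy
\begin{equation}\label{eq:houska}
\fX_0\sim\fY_0\quad\Longrightarrow\quad \fX_k\sim\fY_k\quad\text{for all }k\in\mathbb N .
\end{equation}
Here, $\sim$ means that two ensembles contain the same sets up to translations. This implication gives no information if the priors differ, or if the model is only approximately linear. The present paper addresses both situations. In particular, it gives necessary and sufficient conditions for a counterpart of the second property.

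\subsection{Literature Review}

Set-theoretic state estimation originates in~\cite{Bertsekas,Witsenhausen}, and the influence of control on future information is discussed in~\cite{BarShalom}. Artstein and Rakovi\'c~\cite{Artstein} study the existence of, and convergence to, invariant collections of information sets under output feedback. Information ensembles, tight tubes, and intrinsic equivalence are due to Houska~\cite{Houska}. For one fixed measurement record, Cong, Wang, and Zhou~\cite{Cong} show that detectability and a condition on the initial set keep the gap between differently initialized set-membership filters bounded. That gap need not vanish, as Example~\ref{ex:path} shows.

The models for our classification are the convergence theorems for Riccati equations of nonstabilizable systems~\cite{Chan,deSouza}. The closest precedent for our method lies in the theory of backward reachable sets, where Cwikel and Gutman~\cite{Cwikel} and Liu and Ozay~\cite{Liu} give sufficient conditions for the exponential convergence of a single convex set. The idea of shrinking a feasible object to gain a constraint margin, and spending this margin on growth, comes from that literature. Here it is applied to whole families of trajectories that share one measurement record. We also use standard constructions from geometric control~\cite{Trentelman} and the Lyapunov--Perron formula for exponential dichotomies~\cite{Coppel}.

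\subsection{Contribution}

The following results assume that the noise sets are \emph{regular} in the sense of Definition~\ref{def:regular}. All compact convex sets are regular, including lower-dimensional ones. Exact measurements and undisturbed states are therefore covered.

\medskip\noindent
\textbf{Asymptotic Intrinsic Separation.} We use a distance $\Delta^\circ$ that vanishes exactly on intrinsically equivalent ensembles. Theorem~\ref{thm:main} shows that $\Delta^\circ(\fX_k,\fY_k)\to0$ for all priors and all control laws if and only if the system is detectable and the zeros of its noise channel are stable. It also gives the exact condition for priors with interior points. Under that condition, such tubes approach their common limit either exponentially or no faster than $1/k$, depending on whether there is a zero on the unit circle.

\medskip\noindent
\textbf{Robust Intrinsic Separation.} Suppose that the system is detectable, that its zeros are stable, and that the measurement error set has interior points. For convexly generated priors of bounded size, Theorem~\ref{thm:robust} gives
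\[
\Delta^\circ(\fX_k,\fY_k)\le M\left(\gamma^k\Delta^\circ(\fX_0,\fY_0)+\varepsilon\right),\qquad \gamma<1,
\]
in the presence of nonlinearities with a small Lipschitz constant $\varepsilon$. In this setting, \eqref{eq:houska} is the case in which the right-hand side vanishes.

\medskip\noindent
\textbf{Stationary Dual Control.} For detectable linear systems with stable zeros, Corollary~\ref{cor:stat} shows that the design of an optimal invariant ensemble separates for monotone costs. Its intrinsic part does not depend on the actuator or on the constraints.

\subsection{Overview}

\begin{itemize}
\item Section~\ref{sec:dyn} recalls the framework of~\cite{Houska} and constructs the candidate limit.
\item Section~\ref{sec:zeros} defines the zeros and proves the deformation lemma that drives the convergence proofs.
\item Sections~\ref{sec:main} and~\ref{sec:robust} contain Theorems~\ref{thm:main} and~\ref{thm:robust}.
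\item Section~\ref{sec:dual} treats stationary dual control, and Section~\ref{sec:concl} concludes.
\end{itemize}

\subsection{Notation}

Norms are denoted by $|\cdot|$, induced norms by $\|\cdot\|$, and the closed unit ball of $\mathbb R^n$ by $\mathbb B$. The choice of norms affects only constants. We write $\mathbb K^n_{\mathrm c}$ for the nonempty compact subsets of $\mathbb R^n$, equipped with the Hausdorff distance $d_{\mathrm H}$. Those contained in a fixed compact set form a compact space. For $\xi\in\mathbb C^n$, let
\[
\Lambda(\xi)=\{\re(s\xi)\mid s\in\mathbb C,\ |s|\le1\}.
\]
If $T$ is a real linear map with $T\xi=z\xi$ and $|z|\ge1$, then $\Lambda(\xi)\subseteq T\Lambda(\xi)$.

\section{Intrinsic Information Dynamics}\label{sec:dyn}

We consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad \eta_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb U$, $w_k\in\mathbb W$, and $v_k\in\mathbb V$. The sets $\mathbb U$, $\mathbb W$, and $\mathbb V$ are nonempty and compact. State constraints only restrict the admissible control laws, and they are not needed before Section~\ref{sec:dual}.

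\subsection{Ensembles and Tubes}

The definitions in this subsection are those of~\cite{Houska}, except that the empty set is left out. An \emph{information ensemble} is a nonempty family $\fX\subseteq\mathbb K^n_{\mathrm c}$ that contains all nonempty compact subsets of its members. The set of compact ensembles is denoted by $\mathbb I^n_{\mathrm c}$. The sensor is represented by the closed, translation invariant ensemble
\[
\fV=\{X\in\mathbb K^n_{\mathrm c}\mid \exists\eta:\ \eta-CX\subseteq\mathbb V\}.
\]
A control law is an arbitrary map $\mu:\mathbb K^n_{\mathrm c}\to\mathbb U$. It acts on ensembles by
\[
F(\fX,\mu)=\{X^+\in\mathbb K^n_{\mathrm c}\mid \exists X\in\fX\cap\fV:\ X^+\subseteq AX+B\mu(X)+\mathbb W\}.
\]
The closure of an ensemble is an ensemble~\cite[Proposition~1]{Houska}. Hence, the closure $\overline F(\fX,\mu)$ belongs to $\mathbb I^n_{\mathrm c}$ whenever $\fX$ does. A \emph{tight tube} is a sequence with $\fX_0\in\mathbb I^n_{\mathrm c}$ and $\fX_{k+1}=\overline F(\fX_k,\mu_k)$ for some control laws $\mu_k$. Finally, let
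\[
[\fX]=\{X+a\mid X\in\fX,\ a\in\mathbb R^n\}.
\]
Two ensembles are \emph{intrinsically equivalent}, $\fX\sim\fY$, if $[\fX]=[\fY]$.

\subsection{Intrinsic Distance}

A family $[\fX]$ with $\fX\in\mathbb I^n_{\mathrm c}$ will be called a \emph{class}. Equivalently, a class is a closed, translation invariant ensemble whose members have uniformly bounded diameters. The smallest class containing a set $X$ is denoted by $\langle X\rangle$. With $d^\circ(X,Y)=\min_a d_{\mathrm H}(X,Y+a)$, we define the excess and the \emph{intrinsic distance} by
\[
\ex(\fX,\fY)=\sup_{X\in\fX}\inf_{Y\in\fY}d^\circ(X,Y),\qquad
\Delta^\circ(\fX,\fY)=\max\{\ex(\fX,\fY),\ex(\fY,\fX)\}.
\]
The function $d^\circ$ is a metric on $\mathbb K^n_{\mathrm c}$ modulo translations, and classes are compact in this quotient. Thus, for compact ensembles and for classes, $\Delta^\circ(\fX,\fY)=0$ if and only if $\fX\sim\fY$.

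Lower bounds will be obtained from widths. For a real-linear map $p:\mathbb R^n\to\mathbb C$, let $\omega_p(\fX)$ be the supremum of $|p(x-x')|$ over all $X\in\fX$ and $x,x'\in X$. Then
\begin{equation}\label{eq:width}
|\omega_p(\fX)-\omega_p(\fY)|\le2\|p\|\,\Delta^\circ(\fX,\fY).
\end{equation}

\subsection{Trajectory Bundles}

For a class $\fZ$, let
\[
\Phi(\fZ)=\{X^+\in\mathbb K^n_{\mathrm c}\mid \exists X\in\fZ\cap\fV,\ \exists b\in\mathbb R^n:\ X^+\subseteq AX+\mathbb W+b\}.
\]
The map $\Phi$ is monotone with respect to inclusion.

\begin{definition}
A \emph{bundle} of length $k$ is a nonempty compact set $\cE$ of sequences $x=(x_0,\dots,x_k)$ for which there are vectors $b_j,\eta_j$, common to all $x\in\cE$, such that
\[
w_j:=x_{j+1}-Ax_j-b_j\in\mathbb W,\qquad v_j:=\eta_j-Cx_j\in\mathbb V\qquad(0\le j<k).
\]
Its \emph{sections} are the sets $\cE_j=\{x_j\mid x\in\cE\}$.
\end{definition}

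The first statement of the next lemma is a reformulation of Houska's theorem~\eqref{eq:houska}.

\begin{lemma}\label{lem:bundle}
The map $\Phi$ sends classes to classes, and every tight tube satisfies $[\fX_k]=\Phi^k([\fX_0])$. Moreover, $\Phi^k(\fZ)$ consists of the final sections of all bundles of length $k$ whose initial section belongs to $\fZ$.
\end{lemma}

\begin{proof}
We show that $[\overline F(\fX,\mu)]=\Phi([\fX])$ for $\fX\in\mathbb I^n_{\mathrm c}$. The inclusion $\supseteq$ follows from the translation invariance of $\fV$. Conversely, let $X^+$ be a limit of subsets of $AX_i+B\mu(X_i)+\mathbb W$ with $X_i\in\fX\cap\fV$. Along a subsequence, $X_i\to X\in\fX\cap\fV$ and $\mu(X_i)\to u\in\mathbb U$. Then $X^+\subseteq AX+Bu+\mathbb W$, which gives $\subseteq$.

The sections of a bundle satisfy $\cE_j\in\fV$ and $\cE_{j+1}\subseteq A\cE_j+\mathbb W+b_j$ for $j<k$. Hence, $\cE_0\in\fZ$ implies $\cE_k\in\Phi^k(\fZ)$. Conversely, every $X_k\in\Phi^k(\fZ)$ is the end of a chain of sets with $X_0\in\fZ$ and
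\begin{equation}\label{eq:chain}
X_j\in\fV,\qquad X_{j+1}\subseteq AX_j+\mathbb W+b_j\qquad(j<k).
\end{equation}
The sequences in $X_0\times\dots\times X_k$ with $x_{j+1}-Ax_j-b_j\in\mathbb W$ form a bundle with $\cE_0\subseteq X_0$. Since every point of $X_{j+1}$ has a predecessor in $X_j$, we have $\cE_k=X_k$.
\end{proof}

\subsection{The Stationary Class}\label{sec:stationary}

If $(A,C)$ is detectable, we fix a matrix $L$, a constant $\theta\in(0,1)$, and a norm such that $|(A-LC)x|\le\theta|x|$. Let $\sigma=\diam(L\mathbb V)+\diam(\mathbb W)$. Writing $A=(A-LC)+LC$ shows that~\eqref{eq:chain} implies
\begin{equation}\label{eq:diam}
\diam(X_{j+1})\le\theta\diam(X_j)+\sigma .
\end{equation}
Let $R=(1+\sigma)/(1-\theta)$, and let $\fB$ be the class of all sets of diameter at most $R$. By~\eqref{eq:diam}, $\Phi(\fB)\subseteq\fB$, and every class is mapped into $\fB$ by all sufficiently high powers of $\Phi$. The \emph{stationary class} is
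\[
\fS=\bigcap_{k\ge0}\Phi^k(\fB).
\]

\begin{proposition}\label{prop:S}
Let $(A,C)$ be detectable. Then $\fS$ is a class with $\Phi(\fS)=\fS$, and it contains every class $\fZ$ with $\fZ\subseteq\Phi(\fZ)$. Every tight tube satisfies $\ex(\fX_k,\fS)\to0$. If $[\fX_0]\supseteq\fS$, then $\Delta^\circ(\fX_k,\fS)\to0$.
\end{proposition}

\begin{proof}
The classes $\Phi^k(\fB)$ decrease and are compact modulo translations. Their intersection is therefore a class, and $\ex(\Phi^k(\fB),\fS)\to0$. Monotonicity gives $\Phi(\fS)\subseteq\fS$. If $X\in\fS$, then for each $i$ we have $X\subseteq AX_i+\mathbb W+b_i$ for some $X_i\in\Phi^i(\fB)\cap\fV$ with $0\in X_i$. The sets $X_i$ and the vectors $b_i$ are uniformly bounded, and a convergent subsequence shows that $X\in\Phi(\fS)$.

For any class $\fZ$ there is a $t$ with $\Phi^{t+k}(\fZ)\subseteq\Phi^k(\fB)$ for all $k$. This proves the claim about the excess. It also shows that $\fZ\subseteq\Phi(\fZ)$ implies $\fZ\subseteq\fS$. Finally, $[\fX_0]\supseteq\fS$ implies $[\fX_k]\supseteq\fS$, so that $\ex(\fS,\fX_k)=0$.
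\end{proof}

As the greatest fixed class of $\Phi$, the class $\fS$ depends only on $A$, $C$, $\mathbb V$, and $\mathbb W$. Without detectability, even large priors are not forgotten.

\begin{proposition}\label{prop:undet}
Let $(A,C)$ not be detectable. For every tight tube $(\fX_k)$ there is a tight tube $(\fY_k)$ with $\fY_0\supseteq\fX_0$ and $\inf_k\Delta^\circ(\fX_k,\fY_k)>0$.
\end{proposition}

\begin{proof}
Choose $\xi\ne0$ with $A\xi=z\xi$, $|z|\ge1$, and $C\xi=0$. The set $\Lambda=\Lambda(\xi)$ satisfies $C\Lambda=\{0\}$ and $\Lambda\subseteq A\Lambda$. Let $\fY_0$ consist of the nonempty compact subsets of the sets $X+\Lambda$ with $X\in\fX_0$. Adding $\Lambda$ to every set of a chain~\eqref{eq:chain} gives another chain. Thus, $X\in[\fX_k]$ implies $X+\Lambda\in[\fY_k]$. For a real-valued $p$ that does not vanish on $\Lambda$, it follows that $\omega_p(\fY_k)\ge\omega_p(\fX_k)+\omega_p(\langle\Lambda\rangle)$. Now apply~\eqref{eq:width}.
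\end{proof}

\section{Zeros of the Noise Channel}\label{sec:zeros}

Proposition~\ref{prop:S} bounds all tubes from above. It remains to decide whether the noise can generate every set of $\fS$ from a small prior.

\subsection{Regular Noise Sets}

\begin{definition}\label{def:regular}
A compact set is \emph{regular} if it is star-shaped with respect to every point of some nonempty relatively open subset of its affine hull.
\end{definition}

All nonempty compact convex sets are regular, and so is, for instance, an L-shaped polygon. From now on, $\mathbb V$ and $\mathbb W$ are regular unless stated otherwise. Let $\mathcal V=\operatorname{span}(\mathbb V-\mathbb V)$ and $\mathcal W=\operatorname{span}(\mathbb W-\mathbb W)$. Translating the noise sets does not change $\Phi$. We may therefore assume that there is a $\varrho>0$ such that, for all $\lambda\in[0,1]$,
\begin{equation}\label{eq:star}
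\begin{aligned}
\lambda\mathbb V+\{v\in\mathcal V\mid |v|\le(1-\lambda)\varrho\}&\subseteq\mathbb V,\\
\lambda\mathbb W+\{w\in\mathcal W\mid |w|\le(1-\lambda)\varrho\}&\subseteq\mathbb W .
\end{aligned}
\end{equation}

\subsection{Error Trajectories and Zeros}

An \emph{error trajectory} is a sequence in which every step $e_j\to e_{j+1}$ satisfies
\[
Ce_j\in\mathcal V,\qquad e_{j+1}-Ae_j\in\mathcal W .
\]
The difference of two members of a bundle is such a sequence. The initial points of error trajectories with $t$ steps form the subspace $\cN^{(t)}$, where
\[
\cN^{(0)}=\mathbb R^n,\qquad \cN^{(t+1)}=\{e\mid Ce\in\mathcal V,\ Ae\in\cN^{(t)}+\mathcal W\}.
\]
These subspaces decrease and are constant for $t\ge n$. Let $\cN=\cN^{(n)}$. Then $C\cN\subseteq\mathcal V$, and there is a linear map $K:\cN\to\mathcal W$ such that $Z=A+K$ maps $\cN$ into itself. Let $\mathcal R$ be the smallest $Z$-invariant subspace containing $\mathcal W\cap\cN$. Two choices of $K$ differ by a map into $\mathcal W\cap\cN$. Hence, neither $\mathcal R$ nor the map induced by $Z$ on $\cN/\mathcal R$ depends on $K$.

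\begin{definition}
The \emph{zeros} of~\eqref{eq:sys} are the eigenvalues of the map induced by $Z$ on $\cN/\mathcal R$. The Jordan blocks of a zero are its Jordan blocks for this map.
\end{definition}

This is the geometric description of the invariant zeros from $(w,v)\in\mathcal W\times\mathcal V$ to $\eta$; see~\cite{Trentelman}. If $\mathbb V$ has interior points, then $\cN=\mathbb R^n$, and the zeros are the eigenvalues of $A$ that are uncontrollable from $\mathcal W$. If $\mathbb W$ has interior points, then $\mathcal R=\cN$, and there are no zeros.

By pole placement, we fix $K$ such that $Z$ is nilpotent on $\mathcal R$. The nonzero eigenvalues of $Z$ are then the nonzero zeros, with the same Jordan blocks. Let
\[
\cN=\Ns\oplus\Nc\oplus\Nun
\]
be the spectral decomposition for eigenvalues of modulus less than, equal to, and greater than one, with projections $\Ps,\Pc,\Pu$. Note that $\mathcal R\subseteq\Ns$. Let $\Ne\subseteq\Nc$ be spanned by the real and imaginary parts of the eigenvectors for eigenvalues of modulus one. Finally, let $\mathcal T$ be the set of endpoints of finite error trajectories that start at $0$. It is a subspace, since such trajectories can be padded with leading zeros.

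\begin{lemma}\label{lem:algebra}
The following statements hold.
\begin{enumerate}
\item[(a)] $\mathcal T\cap\cN\subseteq\mathcal R$.
\item[(b)] An error trajectory $e_0,\dots,e_k$ with $k\ge n$ satisfies $e_j\in\cN$ for $j\le k-n$, and $e_k-Z^ke_0\in\mathcal T$.
\item[(c)] A bounded error trajectory $(e_j)_{-\infty<j\le k}$ satisfies $\Pc e_j=Z\Pc e_{j-1}\in\Ne$ for $j\le k-n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If two consecutive points of an error trajectory lie in $\cN$, then
\begin{equation}\label{eq:step}
e_{j}-Ze_{j-1}\in\mathcal W\cap\cN\subseteq\mathcal R .
\end{equation}
A trajectory from $0$ to a point of $\cN$ can be continued forever by $Z$. All its points thus lie in $\cN$, and~\eqref{eq:step} gives (a). The first claim in (b) is the definition of $\cN$. The second holds because $e_j-Z^je_0$ is an error trajectory starting at $0$. For (c), apply $\Pc$ to~\eqref{eq:step}. This gives the stated equation, and it shows that $\Pc e_j$ has a bounded backward orbit under $Z|_{\Nc}$. By the Jordan form, only vectors in $\Ne$ have such an orbit.
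\end{proof}

\subsection{Deformation of Bundles}

Fix $r>0$ such that $|Kd|\le\varrho$ and $|Cd|\le\varrho$ for all $d\in\cN\cap r\mathbb B$. By~\eqref{eq:star} with $\lambda=0$, every $X\in\mathbb K^n_{\mathrm c}$ satisfies
\begin{equation}\label{eq:free}
X\subseteq\cN\cap r\mathbb B\quad\Longrightarrow\quad X\in\fV\ \text{ and }\ ZX\subseteq AX+\mathbb W .
\end{equation}
For detectable systems, applying Proposition~\ref{prop:S} to $\langle X\rangle$ then gives
\begin{equation}\label{eq:inS}
X\subseteq\cN\cap r\mathbb B\ \text{ and }\ X\subseteq ZX\quad\Longrightarrow\quad X\in\fS .
\end{equation}
The next lemma rescales a bundle by a time-varying factor. The margin gained by shrinking pays for the correction that the time variation requires. The new bundle generally has a different measurement record.

\begin{lemma}\label{lem:deform}
Let $\cE$ be a bundle of length $k$, let $\bar x\in\cE$, and let $\lambda_0,\dots,\lambda_k\in[0,1]$. For $x\in\cE$, write $e=x-\bar x$. Suppose that $d_0,\dots,d_k\in\cN$ depend continuously on $x$ and satisfy
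\begin{equation}\label{eq:deform}
d_{j+1}=Zd_j-(\lambda_{j+1}-\lambda_j)e_{j+1}\quad(j<k),\qquad |d_j|\le(1-\lambda_j)r\quad(j\le k).
\end{equation}
Then the sequences $y_j=\lambda_je_j+d_j$ form a bundle $\cE'$, and
\[
d^\circ(\cE_k,\cE'_k)\le(1-\lambda_k)\left(\diam(\cE_k)+r\right).
\]
\end{lemma}

\begin{proof}
The set $\cE'$ is compact by continuity. Let $w_j,v_j$ and $\bar w_j,\bar v_j$ be the noise sequences of $x$ and $\bar x$. Since $e_{j+1}-Ae_j=w_j-\bar w_j$ and $Ce_j=\bar v_j-v_j$, the recursion in~\eqref{eq:deform} gives
\[
y_{j+1}-Ay_j+\lambda_j\bar w_j=\lambda_jw_j+Kd_j,\qquad
\lambda_j\bar v_j-Cy_j=\lambda_jv_j-Cd_j .
\]
By~\eqref{eq:star}, the right-hand sides lie in $\mathbb W$ and $\mathbb V$. The offsets $-\lambda_j\bar w_j$ and the measurements $\lambda_j\bar v_j$ do not depend on $x$, so $\cE'$ is a bundle. The estimate follows from $|y_k-e_k|\le(1-\lambda_k)(|e_k|+r)$.
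\end{proof}

\section{Asymptotic Intrinsic Separation}\label{sec:main}

\subsection{Independence of the Prior}

A tight tube is called \emph{solid} if some member of $\fX_0$ has interior points. Two tight tubes are \emph{asymptotically equivalent} if $\Delta^\circ(\fX_k,\fY_k)\to0$. No relation between their priors or their control laws is assumed.

\begin{theorem}\label{thm:main}
Let $\mathbb V$ and $\mathbb W$ be regular.
\begin{enumerate}
\item Any two tight tubes are asymptotically equivalent if and only if $(A,C)$ is detectable and all zeros satisfy $|z|<1$. In this case, every tight tube satisfies
\begin{equation}\label{eq:exp}
\Delta^\circ(\fX_k,\fS)\le M\gamma^k\qquad\text{for all }k\in\mathbb N .
\end{equation}
\item Any two solid tight tubes are asymptotically equivalent if and only if $(A,C)$ is detectable and no zero with $|z|=1$ has a Jordan block of size one. In this case, every solid tight tube satisfies $\Delta^\circ(\fX_k,\fS)\to0$.
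\item Let the conditions of the second statement hold. If no zero has modulus one, every solid tight tube satisfies~\eqref{eq:exp}. Otherwise, every solid tight tube satisfies $\Delta^\circ(\fX_k,\fS)\ge c/k$ for all $k\ge1$.
\end{enumerate}
The rate $\gamma\in(0,1)$ depends only on $A$, $C$, $\mathbb V$, and $\mathbb W$. The constants $M,c>0$ also depend on $\fX_0$, but not on the control laws.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:undet}, detectability is necessary in the first two statements, and we assume it from now on. A tube with $[\fX_0]=\fB$ is solid and converges to $\fS$ by Proposition~\ref{prop:S}. Hence, all (solid) tight tubes are asymptotically equivalent if and only if all of them converge to $\fS$. Parts~I--III establish convergence, and Parts~IV--VI establish the obstructions.

\medskip\noindent
\textit{Part I: A correction formula.} Let $k\ge n$ and $m=k-n$. Consider a bundle of length $k$ whose sections belong to $\fB$, and weights
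\[
0=\lambda_0\le\lambda_1\le\dots\le\lambda_m=\dots=\lambda_k\le1,\qquad \beta_i=\lambda_{i+1}-\lambda_i .
\]
In the notation of Lemma~\ref{lem:deform}, $|e_j|\le R$ for all $j$, and $e_j\in\cN$ for $j\le m$. We can thus define
\[
g_j=-\sum_{0\le i<\min\{j,m\}}\beta_iZ^{j-1-i}\Ps e_{i+1}+\sum_{j\le i<m}\beta_iZ^{j-1-i}\Pu e_{i+1},
\]
where negative powers are taken on $\Nun$. These vectors are linear in $e$. They satisfy $g_0\in\Nun$ and
\begin{equation}\label{eq:g}
g_{j+1}=Zg_j-\beta_j(\Ps+\Pu)e_{j+1}\quad(j<m),\qquad g_{j+1}=Zg_j\quad(m\le j<k).
\end{equation}
Since $Z^t\Ps$ and $Z^{-t}\Pu$ decay exponentially, there are $c_1>0$ and $\vartheta\in(0,1)$, depending only on the system, such that
\begin{equation}\label{eq:gbound}
|g_j|\le c_1\sum_{0\le i<m}\vartheta^{|j-i|}\beta_i .
\end{equation}

\medskip\noindent
\textit{Part II: Exponential convergence.} Suppose that no zero has modulus one, so that $\Pc=0$. Let $\Omega\subseteq\Nun\cap r\mathbb B$ be a closed ball about $0$ for a norm on $\Nun$ in which $Z^{-1}$ is a strict contraction. If $\Nun=\{0\}$, set $\Omega=\{0\}$. By~\eqref{eq:inS}, $\Omega\in\fS$.

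Take $\lambda_j=1-\gamma^{\min\{j,m\}}$ with $\sqrt\vartheta\le\gamma<1$. For $i<m$, we have
\[
\beta_i=(1-\gamma)\gamma^i\le(1-\gamma)\gamma^j\vartheta^{-|j-i|/2}.
\]
Hence, \eqref{eq:gbound} gives $|g_j|\le c_2(1-\gamma)\gamma^j$ with $c_2=2c_1/(1-\sqrt\vartheta)$. Fix $\gamma$ so close to one that $c_2(1-\gamma)\le r$ and $\Nun\cap c_2(1-\gamma)\mathbb B\subseteq\Omega$. Then $d_j=g_j$ satisfies~\eqref{eq:deform}, and the deformed bundle starts in $\Omega$. By Lemma~\ref{lem:bundle}, every member of $\Phi^k(\fB)$ is the final section of a bundle as in Part~I. Lemma~\ref{lem:deform} therefore yields
\begin{equation}\label{eq:gap}
\ex\left(\Phi^k(\fB),\Phi^k(\langle\Omega\rangle)\right)\le(R+r)\gamma^{k-n}\qquad(k\ge n).
\end{equation}

If a tube is solid, then $Z^{-t}\Omega\in[\fX_0]$ for all large $t$. Applying~\eqref{eq:free} $t$ times shows that $\Omega\in[\fX_t]$. If all zeros satisfy $|z|<1$, then $\Omega=\{0\}$ belongs to $[\fX_t]$ for every tube. In both cases, there is a $t$, depending only on the system and on $\fX_0$, with $\langle\Omega\rangle\subseteq[\fX_t]\subseteq\fB$. The fixed class $\fS$ satisfies the same inclusions. Thus, $[\fX_{t+k}]$ and $\fS$ both lie between the two classes in~\eqref{eq:gap}, and
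\[
\Delta^\circ(\fX_{t+k},\fS)\le(R+r)\gamma^{k-n}\qquad(k\ge n).
\]
This proves~\eqref{eq:exp} in the first and third statements.

\medskip\noindent
\textit{Part III: Convergence with zeros on the unit circle.} Suppose that no zero of modulus one has a Jordan block of size one. Then every eigenvector $\xi$ for such a zero $z$ lies in the range of $Z-z$. On a basis of the complexification of $\Ne$ consisting of such eigenvectors, choose $Q\xi$ with $(Z-z)Q\xi=z\xi$. Extending linearly and taking the real part gives a real linear map $Q:\Ne\to\cN$ with
\begin{equation}\label{eq:sylvester}
ZQ-QZ=Z\qquad\text{on }\Ne .
\end{equation}

Let $X\in\fS$ and $k\ge n$. Since $\fS=\Phi(\fS)$, the set $X$ is the end of a chain~\eqref{eq:chain} in $\fS$ that is indexed by all integers $j\le k$. Form the bundle belonging to $0\le j\le k$, as in Lemma~\ref{lem:bundle}. Its members can be continued backward along the chain, so Lemma~\ref{lem:algebra}(c) applies to their differences.

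Take $\lambda_j=\beta\min\{j,m\}$ with $\beta>0$, and set $d_j=g_j+q_j$, where
\[
q_j=\beta Q\Pc e_j\quad(j\le m),\qquad q_j=Z^{j-m}q_m\quad(m<j\le k).
\]
For $j<m$, Lemma~\ref{lem:algebra}(c) and~\eqref{eq:sylvester} give
\[
q_{j+1}-Zq_j=\beta(QZ-ZQ)\Pc e_j=-\beta\Pc e_{j+1}.
\]
Together with~\eqref{eq:g}, this is the recursion in~\eqref{eq:deform}. By~\eqref{eq:gbound} and $k-m=n$, we have $|d_j|\le c_3\beta$ for a constant $c_3>0$ that depends only on the system. Choose $\beta=1/(m+c_3/r)$. Then $1-\lambda_j\ge1-\lambda_k=c_3\beta/r$, so the bound in~\eqref{eq:deform} holds as well.

The deformed bundle starts in $c_3\beta\mathbb B$. For a solid tube, this ball belongs to $[\fX_0]$ once $k$ is large, independently of $X$. Lemmas~\ref{lem:bundle} and~\ref{lem:deform} then give
\begin{equation}\label{eq:slow}
\ex(\fS,\fX_k)\le(R+r)c_3\beta/r=O(1/k).
\end{equation}
The opposite excess tends to zero by Proposition~\ref{prop:S}. This proves sufficiency in the second statement.

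\medskip\noindent
\textit{Part IV: Necessity in the first statement.} Let $Z\xi=z\xi$ with $\xi\ne0$ and $|z|\ge1$. Scale $\xi$ such that $\Lambda(\xi)\subseteq r\mathbb B$. By~\eqref{eq:inS}, $\Lambda(\xi)\in\fS$. Since $Z$ is nilpotent on $\mathcal R$, Lemma~\ref{lem:algebra}(a) shows that $\Lambda(\xi)\not\subseteq\mathcal T$. Choose $p$ that vanishes on $\mathcal T$ but not on $\Lambda(\xi)$, so that $\omega_p(\fS)>0$. If $\fX_0=\{\{0\}\}$, all differences within members of $\fX_k$ lie in $\mathcal T$. Thus, $\omega_p(\fX_k)=0$ for all $k$, and~\eqref{eq:width} excludes convergence to $\fS$.

\medskip\noindent
\textit{Part V: Necessity in the second statement.} Let a zero $z$ with $|z|=1$ have a Jordan block of size one. Then some eigenvector $\xi$ for $z$ lies outside the range of $Z-z$. Hence, there is a complex functional $p$ with $pZ=zp$ and $p(\xi)\ne0$. It vanishes on $\mathcal R$, where $Z$ is nilpotent. By Lemma~\ref{lem:algebra}(a), its restriction to $\cN$ extends to a real-linear map $p:\mathbb R^n\to\mathbb C$ that vanishes on $\mathcal T$. As in Part~IV, $\omega_p(\fS)>0$.

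By Lemma~\ref{lem:algebra}(b), every error trajectory with $k\ge n$ steps satisfies $p(e_k)=z^kp(e_0)$. A solid tube with $[\fX_0]=\langle s\mathbb B\rangle$ therefore has $\omega_p(\fX_k)\le2s\|p\|$ for $k\ge n$. For small $s>0$, it cannot converge to $\fS$.

\medskip\noindent
\textit{Part VI: The lower bound.} In the remaining case of the third statement, there are $z$, $\xi\ne0$, and $\xi'$ with $|z|=1$, $Z\xi=z\xi$, and $Z\xi'=z\xi'+\xi$. Let
\[
\mathcal M=\mathcal T+\Ns+\Ne+\Nun .
\]
As in Part~III, the difference of two points of a member of $\fS$ is the endpoint $e_n$ of a bounded error trajectory $(e_j)_{j\le n}$. By Lemma~\ref{lem:algebra}(c), $e_0$ lies in the $Z$-invariant subspace $\Ns+\Ne+\Nun$. By Lemma~\ref{lem:algebra}(b), $e_n\in\mathcal M$.

Lemma~\ref{lem:algebra}(a) gives $\mathcal M\cap\cN=\Ns+\Ne+\Nun$, so $\xi'$ does not belong to the complexification of $\mathcal M$. Choose a real-valued $p$ that vanishes on $\mathcal M$ and whose complex-linear extension has $p(\xi')\ne0$. Then $\omega_p(\fS)=0$. For $k\ge1$ and $s\in\mathbb C$ with $|s|=c_4/k$, consider
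\[
y_j=\re(sZ^j\xi')=\re\left(sz^j\xi'+jsz^{j-1}\xi\right),\qquad 0\le j\le k .
\]
For a solid tube and a small $c_4>0$, independent of $k$, we have $\{0,y_0\}\in[\fX_0]$ and $|y_j|\le r$. By~\eqref{eq:free}, $\{0,y_k\}\in[\fX_k]$. Since $p(\xi)=0$, a suitable argument of $s$ gives $p(y_k)=c_4|p(\xi')|/k$. The lower bound follows from~\eqref{eq:width}.
\end{proof}

In particular, if the noise sets are convex and $\mathbb W$ has interior points, then detectability alone is necessary and sufficient for all tight tubes to approach one class exponentially. This covers the numerical case study in~\cite{Houska}.

\subsection{Examples}

All examples in this subsection have $B=0$.

\begin{example}\label{ex:path}
Theorem~\ref{thm:main} has no analogue for an arbitrary fixed measurement record. Let $A=C=1$ and $\mathbb V=\mathbb W=[-1,1]$, so that the first statement applies. The trajectory $x_k=k$ can produce the measurements $\eta_k=k+1$. For this record, the priors $\{0\}$ and $[0,1]$ give the posteriors $\{k\}$ and $[k,k+1]$. Their shapes never approach each other, although the two ensembles do.
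\end{example}

\begin{example}
Let $\mathbb W=\{0\}$ and $\mathbb V=[-1,1]$. For $A=C=1$, the zero $z=1$ has a block of size one, and each class $\langle[0,\ell]\rangle$ with $\ell\le2$ is fixed by $\Phi$. The prior is remembered, whereas the Kalman variance for a constant state tends to zero for every prior. For the double integrator
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},
\]
the block has size two, and every solid tube converges. For $k\ge2$, the measurements at times $0$ and $k-1$ bound the velocity spread of a member of $\fX_k$ by $4/(k-1)$, and its position spread by $2+4/(k-1)$. Since $[-1,1]\times\{0\}$ reproduces itself, it follows that $\fS=\langle[-1,1]\times\{0\}\rangle$ and $\ex(\fX_k,\fS)=O(1/k)$. In view of~\eqref{eq:slow}, the order $1/k$ in the third statement is attained.
\end{example}

\begin{example}\label{ex:irregular}
Regularity cannot be dropped. Let $A=C=1$, $\mathbb W=[0,1]$, and $\mathbb V=[0,1]\cup[10,11]$. The system is observable and has no zeros. A member of $\fV$ of diameter at most $2$ has diameter at most $1$. Hence, a tube with $[\fX_0]=\langle[0,1]\rangle$ only contains sets of diameter at most $2$. The set $\{0,10\}$, however, reproduces itself and belongs to $\fS$.
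\end{example}

\section{Robust Intrinsic Separation}\label{sec:robust}

For nonlinear systems, the control law can influence the shapes of the information sets. This section bounds that influence uniformly in time. The system
\[
x_{k+1}=f(x_k,u_k)+w_k,\qquad \eta_k=h(x_k)+v_k
\]
is called \emph{$\varepsilon$-linear} if $f$ is continuous and if the maps $x\mapsto f(x,u)-Ax$, for all $u\in\mathbb U$, and $x\mapsto h(x)-Cx$ are globally Lipschitz with constant $\varepsilon$. Its tight tubes are defined as before, with $f(X,\mu(X))$ and $h(X)$ in place of $AX+B\mu(X)$ and $CX$. An ensemble is \emph{convexly generated} if each of its members is contained in a convex member.

\begin{theorem}\label{thm:robust}
Let $\mathbb V$ and $\mathbb W$ be regular, let $\mathbb V$ have interior points, let $(A,C)$ be detectable, and let all zeros satisfy $|z|<1$. For every $D>0$ there are $\varepsilon_0,M>0$ and $\gamma\in(0,1)$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, and let $(\fX_k)$ and $(\fY_k)$ be tight tubes of two, possibly different, $\varepsilon$-linear systems. If all members of $\fX_0$ and $\fY_0$ have diameter at most $D$, then
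\begin{equation}\label{eq:rob1}
\Delta^\circ(\fX_k,\fY_k)\le M(\gamma^k+\varepsilon)\qquad\text{for all }k\in\mathbb N .
\end{equation}
If, in addition, $\fX_0$ and $\fY_0$ are convexly generated, then
\begin{equation}\label{eq:rob2}
\Delta^\circ(\fX_k,\fY_k)\le M\left(\gamma^k\Delta^\circ(\fX_0,\fY_0)+\varepsilon\right)\qquad\text{for all }k\in\mathbb N .
\end{equation}
\end{theorem}

\begin{proof}
Denote the systems by $(f,h)$ and $(\tilde f,\tilde h)$, and the control laws of the second tube by $\nu_j$. Translations of the noise sets can be absorbed into these maps, so~\eqref{eq:star} may be assumed. By symmetry, it suffices to approximate a given $X\in\fX_k$ by a member of $\fY_k$.

\medskip\noindent
\textit{Part I: Bounds and constants.} The compactness argument of Lemma~\ref{lem:bundle} gives a compact set $\cE$ of solutions of the first system, with common inputs $u_j\in\mathbb U$ and common measurements, such that $\cE_0\in\fX_0$ and $\cE_k=X$. For $x,\bar x\in\cE$ and $e=x-\bar x$,
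\begin{equation}\label{eq:nonlin}
|e_{j+1}-Ae_j-(w_j-\bar w_j)|\le\varepsilon|e_j|,\qquad |Ce_j+v_j-\bar v_j|\le\varepsilon|e_j| .
\end{equation}
In the norm of Section~\ref{sec:stationary}, this gives $|e_{j+1}|\le(\theta+\varepsilon+\varepsilon\|L\|)|e_j|+\sigma$. For small $\varepsilon_0$, it follows that $|e_j|\le D'$, where $D'$ depends only on $D$, $A$, $C$, $\mathbb V$, and $\mathbb W$.

Since $\mathbb V$ has interior points, $\mathcal V$ is the whole output space and $\cN=\mathbb R^n$. All eigenvalues of $Z=A+K$ lie in the open unit disc. We now switch to a norm with $\|Z\|<1$ and choose $\varrho$ and $r$ for this norm. The switch changes $\varepsilon$, $D'$, and $\Delta^\circ$ only by fixed factors. Fix $\vartheta\in(\|Z\|,1)$, and then $\gamma\in(0,1)$ and $\kappa>0$ such that
\begin{equation}\label{eq:const}
(1-\gamma)D'\le(\gamma-\vartheta)\frac r2,\qquad 2D'\le(1-\vartheta)\kappa\frac r2,\qquad 2D'+r\le\kappa\frac\varrho2 .
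\end{equation}
Decrease $\varepsilon_0$ so that $\|Z\|+\varepsilon_0\le\vartheta$ and $\kappa\varepsilon_0\le1$. With $\delta=\Delta^\circ(\fX_0,\fY_0)$, set
\[
\lambda_j=1-\alpha\gamma^j-\kappa\varepsilon,\qquad
\alpha=\begin{cases}1-\kappa\varepsilon&\text{for~\eqref{eq:rob1}},\\ \min\{4\delta/r,\ 1-\kappa\varepsilon\}&\text{for~\eqref{eq:rob2}}.\end{cases}
\]
Then $\lambda_j\in[0,1]$, and we have $\lambda_0=0$ or $\alpha=4\delta/r$.

\medskip\noindent
\textit{Part II: Construction.} There are $Y\in\fY_0$ and $a\in\mathbb R^n$ with $\cE_0\subseteq Y+a+\delta\mathbb B$. For~\eqref{eq:rob2}, we take $Y$ convex. The compact set
\[
I=\{(x,y)\in\cE\times Y\mid |x_0-y-a|\le\delta\}
\]
projects onto $\cE$. Fix $(\bar x,\bar y)\in I$. For all $(x,y)\in I$ simultaneously, and with $e=x-\bar x$, define
\begin{align*}
y_0&=\bar y+\lambda_0(y-\bar y),\qquad d_j=y_j-\bar y_j-\lambda_je_j,\\
y_{j+1}&=\tilde f(y_j,\nu_j(Y_j))+\lambda_jw_j+Kd_j .
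\end{align*}
Here, $\bar y_j$ is the value of $y_j$ at $(\bar x,\bar y)$, and $Y_j$ is the set of all values of $y_j$. By induction, $y_j$ is continuous on $I$ and $Y_j$ is compact. Moreover, $Y_0\subseteq Y$, because $\lambda_0=0$ or $Y$ is convex. We claim that
\begin{equation}\label{eq:claim}
|d_j|\le\frac r2(1-\lambda_j)=\frac r2\left(\alpha\gamma^j+\kappa\varepsilon\right).
\end{equation}
For $j=0$, this follows from $|d_0|\le2\lambda_0\delta$. Next, $d_j$ vanishes at $(\bar x,\bar y)$, and $|y_j-\bar y_j|\le D'+|d_j|$. Subtracting the recursions for $y_j$ and $\bar y_j$ and using~\eqref{eq:nonlin} gives
\[
\left|d_{j+1}-Zd_j+(\lambda_{j+1}-\lambda_j)e_{j+1}\right|\le\varepsilon\left(2D'+|d_j|\right).
\]
Hence, $|d_{j+1}|\le\vartheta|d_j|+\alpha\gamma^j(1-\gamma)D'+2\varepsilon D'$. The first two inequalities in~\eqref{eq:const} complete the induction.

\medskip\noindent
\textit{Part III: Admissibility.} Let $j<k$. By~\eqref{eq:claim} and~\eqref{eq:star}, $\lambda_jw_j+Kd_j\in\mathbb W$. Thus, $Y_{j+1}\subseteq\tilde f(Y_j,\nu_j(Y_j))+\mathbb W$. For the common measurement $\tilde\eta_j=\tilde h(\bar y_j)+\lambda_j\bar v_j$, the estimates~\eqref{eq:nonlin}--\eqref{eq:claim} give
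\[
|\tilde\eta_j-\tilde h(y_j)-\lambda_jv_j|\le|Cd_j|+\varepsilon(2D'+r)\le(1-\lambda_j)\varrho .
\]
By~\eqref{eq:star}, $\tilde\eta_j-\tilde h(Y_j)\subseteq\mathbb V$. It follows by induction that $Y_j\in\fY_j$ for all $j\le k$. Finally,
\[
d^\circ(X,Y_k)\le\max_I|y_k-\bar y_k-e_k|\le(D'+r)\left(\alpha\gamma^k+\kappa\varepsilon\right).
\]
The two choices of $\alpha$ give~\eqref{eq:rob1} and~\eqref{eq:rob2}.
\end{proof}

\begin{remark}
One of the two systems may be the linear one, started with the class $\fS$. Thus, under the assumptions of Theorem~\ref{thm:robust}, a nonlinear tube eventually stays within $O(\varepsilon)$ of $\fS$, whatever its control laws. The order in $\varepsilon$ is sharp. Take $A=C=0$, $f(x,u)=\varepsilon ux$, $h=0$, $\mathbb U=[0,1]$, and $\mathbb V=\mathbb W=[-1,1]$. The largest diameter tends to $2$ for $u\equiv0$ and to $2/(1-\varepsilon)$ for $u\equiv1$.
\end{remark}

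\section{Stationary Dual Control}\label{sec:dual}

We return to the linear system~\eqref{eq:sys} and add a state constraint set $\mathbb X$. Let $\mathcal F$ be the set of all $\fX\in\mathbb I^n_{\mathrm c}$ whose members lie in $\mathbb X$ and that satisfy $F(\fX,\mu)\subseteq\fX$ for some control law $\mu$. In~\cite{Houska}, such invariant ensembles serve as terminal regions and are selected by optimization, while the separation of costs is proved for finite horizons and a given prior. Theorem~\ref{thm:main} gives a separation for the stationary problem, in which no prior is prescribed.

\begin{corollary}\label{cor:stat}
Let $\mathbb V$ and $\mathbb W$ be regular, let $(A,C)$ be detectable, and let all zeros satisfy $|z|<1$. Every $\fX\in\mathcal F$ contains an ensemble $\fX_\infty\in\mathcal F$ with $[\fX_\infty]=\fS$ that is invariant under the same control law. Consequently, if $\mathfrak R,\mathfrak D^\circ:\mathbb I^n_{\mathrm c}\to\mathbb R$ are nondecreasing under inclusion, $\mathfrak D^\circ$ depends only on the class, and $\tau\ge0$, then
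\[
\inf_{\fX\in\mathcal F}\left\{\mathfrak R(\fX)+\tau\mathfrak D^\circ(\fX)\right\}=\inf_{\fX\in\mathcal F}\mathfrak R(\fX)+\tau\mathfrak D^\circ(\fS).
\]
\end{corollary}

\begin{proof}
Let $\fX$ be invariant under $\mu$. The tight tube given by $\fX_0=\fX$ and $\fX_{k+1}=\overline F(\fX_k,\mu)$ decreases, since $\fX$ is closed and $\overline F(\cdot,\mu)$ is monotone. Its intersection $\fX_\infty$ is a compact ensemble, and $F(\fX_\infty,\mu)\subseteq\fX_{k+1}$ for all $k$. Thus, $\fX_\infty\in\mathcal F$. Compactness gives $\Delta^\circ(\fX_k,\fX_\infty)\to0$, and Theorem~\ref{thm:main} then gives $[\fX_\infty]=\fS$. The identity follows from $\mathfrak D^\circ(\fX)\ge\mathfrak D^\circ(\fX_\infty)=\mathfrak D^\circ(\fS)$ and $\mathfrak R(\fX)\ge\mathfrak R(\fX_\infty)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Houska's principle removes the control law from the prediction of intrinsic information. For regular noise sets, Theorem~\ref{thm:main} determines exactly when the prior can be removed as well in the limit. The answer depends only on $A$, $C$, and the subspaces $\mathcal V$ and $\mathcal W$. For detectable systems with stable zeros and full-dimensional measurement errors, Theorem~\ref{thm:robust} turns the principle into an estimate that tolerates small nonlinearities over an infinite horizon.

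Two questions are not settled here. If there are zeros on the unit circle, only one of the two excesses has been given a general upper rate, namely~\eqref{eq:slow}. For noise sets that are not regular, Propositions~\ref{prop:S} and~\ref{prop:undet} remain valid, but Example~\ref{ex:irregular} shows that a criterion for small priors must involve the geometry of these sets.

\end{document}
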